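# Stale Adversarial Examples Limit Large-Batch Training: Nearly Tight Risk Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent adversarial learning (ConAdv) generates adversarial examples from stale weights, so that the attack and the weight update can run in parallel. In experiments it generalizes as well as sequential adversarial training at very large batch sizes. In this paper, we show that this equivalence fails in the worst case, and we measure by how much. We consider smooth losses that are convex and Lipschitz in the weights and strongly concave in the input. Training uses a small constant step size and batches of size $b$ drawn with replacement from $n$ examples. Sequential training then reaches excess population risk $O(n^{-1/2})$ for every $b\ge\sqrt n$. With a delay of one step, an exact attack and the best stopping time, the worst-case excess risk of ConAdv is $b/n$ for $\sqrt n\le b\le n^{2/3}$, then $b^{-1/2}$ up to $b=n^{4/5}$, and then $(b/n)^2$ up to $b=n$. These rates are tight within a factor $O(\log^2 n)$. For full batches the risk is $\Theta(1/\log^2 n)$, so one step of staleness makes the sample complexity exponential. The lower bounds use $O(n)$ dimensions and hold for all iterates and all of their averages.

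## 1 Introduction

Large batches allow many processors to share the training of one model, but they often reduce test accuracy. Liu et al. (2022) recovered much of this accuracy by adding adversarial examples to each batch. Their sequential method, DisAdv, first attacks the current weights and then updates them. Their concurrent method, ConAdv, attacks the weights from $\tau$ steps earlier, which can halve the time per step. On ImageNet the two methods have the same accuracy up to a batch size of 96K.

Liu et al. support ConAdv with a convergence theorem for the training loss. The purpose of the method is to improve the test loss, however, and they describe the analysis of large-batch generalization as open.

Can their guarantee be extended to the test loss? The most favorable setting adds convexity in the weights to their assumptions. DisAdv is then stochastic gradient descent on a smooth convex function, and it generalizes at the optimal rate (Hardt et al., 2016). ConAdv changes each gradient only slightly, so one might expect the same conclusion.

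We show that the conclusion is false. ConAdv evaluates a gradient at new weights and an old adversarial example. This mismatch can move the weights in a direction that the training loss does not see and the test loss penalizes. The effect is present at every small step size and needs no momentum.

Our contributions are as follows. They hold under Assumptions 1–4 below, for a constant step size $\eta$ with $\eta\tau\le1/16$.

- We construct instances on which ConAdv has a floor in population risk that neither early stopping nor averaging removes. Along the run, a one-step gradient attack is exact, so the floor is caused by staleness alone.
- We prove an upper bound with the same dependence on step size, delay and batch size. For $b\ge\eta\sqrt n$ the bounds agree within a factor $O(\log^2n)$. For $b\ge\eta n$ they agree within a constant.
- We determine the cost of avoiding the floor by reducing the step size. For $\tau=1$ and $b=n^p$ with $p>1/2$, ConAdv needs at least $n^{5/8-o(1)}$ steps to guarantee the accuracy that DisAdv guarantees in $O(\sqrt n)$ steps.

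## 2 Background

### 2.1 Generalization in Large-Batch Training

Algorithmic stability (Bousquet & Elisseeff, 2002) bounds the generalization gap of $T$ gradient steps on smooth convex losses by $O(\eta T/n)$ (Hardt et al., 2016). Zhang et al. (2023) give corresponding lower bounds on the risk. With early stopping, the resulting rate is $n^{-1/2}$.

Without smoothness, full-batch gradient descent can overfit (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Burla & Livni, 2026). We take two ideas from this literature. The first is a family of directions that are penalized only by unseen examples (Shalev-Shwartz et al., 2009; Feldman, 2016). The second is to record the sample in the weights and decode it later (Schliserman et al., 2024). These ideas cannot suffice here, because gradient descent generalizes on our instances.

The closest result for smooth losses is due to Attia & Koren (2021). They show that Nesterov's method can amplify a perturbation of size $1/n$ exponentially. We also use exponential amplification. Their result concerns the stability of momentum, whereas ours concerns population risk and uses a different mechanism.

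### 2.2 Adversarial Learning

The convergence analysis of ConAdv follows Sinha et al. (2018) and Wang et al. (2019). Xing et al. (2021) and Xiao et al. (2022) trace the instability of adversarial training to nonsmoothness of the robust loss, which our assumptions exclude. Farnia & Ozdaglar (2021) and Cheng et al. (2024) prove stability bounds that favor simultaneous updates of the weights and the perturbation. Those methods update the perturbation incrementally, while ConAdv recomputes it from stale weights.

### 2.3 Delayed Gradients

Regatti et al. (2019) and Deng et al. (2023) bound the generalization error of SGD when the entire gradient is delayed. For convex quadratics, the bound of Deng et al. improves with the delay. In ConAdv only the input is delayed. We know of no earlier bound on its population risk.

## 3 The Cost of Stale Adversarial Examples

In this section, we first describe the mechanism informally. We then define the setting and state the two theorems. Throughout, $c$ and $C$ denote positive absolute constants.

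### 3.1 How Can One Step of Staleness Hurt Generalization?

Suppose the best attack copies two blocks of weights into the input, as $x_0=v$ and $X=\beta w$. A fresh example has $v-x_0=0$. A stale example has $v-x_0=v_t-v_{t-\tau}$. The loss can therefore detect that an example is stale.

We use this signal to reverse the sign of the coupling $\langle w,X\rangle$. A fresh attack then shrinks $w$, while a stale attack expands it until its size is comparable to $|v_t-v_{t-\tau}|$. A polynomially small encoding of the sample reaches this size in $O(\eta^{-1}\log n)$ steps. A second term transfers it to a block $z$ along which the training loss is flat.

The coordinate $v$ may move because optimization is still making progress, or because of mini-batch noise. These two causes give the two terms of our bound.

### 3.2 Concurrent Adversarial Learning in the Statistical Setting

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample with $n\ge32$. Let $x_i^*(\theta)$ maximize $\mathcal L(\theta;\cdot,y_i)$ over $\{x:\|x-x_i\|_\infty\le\epsilon\}$. Following Liu et al., we give the clean and adversarial losses equal weight:
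$$f_i(\theta,\theta')=\tfrac12\mathcal L(\theta;x_i,y_i)+\tfrac12\mathcal L(\theta;x_i^*(\theta'),y_i),\qquad F_i(\theta)=f_i(\theta,\theta).$$
We write $F_{\mathcal B}$ for the average of $F_i$ over a batch $\mathcal B$, $F_S$ for the training loss, and $F=\mathbb EF_i$ for the population risk.

ConAdv with delay $\tau\ge1$ is
$$\theta_{t+1}=\theta_t-\frac\eta b\sum_{i\in\mathcal B_t}\nabla_1f_i(\theta_t,\theta_{t-\tau}),\tag{1}$$
where $\nabla_1$ acts on the first argument and $\theta_t=\theta_0$ for $t<0$. Each batch consists of $b$ independent uniform indices, and $b=\infty$ denotes full-batch training. DisAdv replaces $\theta_{t-\tau}$ by $\theta_t$. We set $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$.

### 3.3 Generalization Analysis

An *instance* is a loss, a distribution, a radius $\epsilon$ and an initial point, in any dimension, that satisfy the following assumptions. They apply to all weights and all admissible inputs.

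**Assumption 1.** The gradients $\nabla_\theta\mathcal L$ and $\nabla_x\mathcal L$ are Lipschitz in $\theta$ and $x$, with constants $L_{\theta\theta},L_{\theta x}$ and $L_{x\theta},L_{xx}$ respectively.

**Assumption 2.** $\mathcal L$ is $\mu$-strongly concave in $x$, and $L:=L_{\theta\theta}+L_{\theta x}L_{x\theta}/(2\mu)\le1$.

**Assumption 3.** $\|\nabla_\theta\mathcal L\|\le1$.

**Assumption 4.** $\mathcal L$ is convex in $\theta$, and $F$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le1$. We write $F^*=F(\theta^*)$.

Assumptions 1–3 imply those of Liu et al., with the constants normalized. Each $F_i$ is convex, 1-smooth and 1-Lipschitz. Our first lemma measures the effect of staleness by a Bregman divergence.

**Lemma 1.** *Let $g$ be the average of $\nabla_1f_i(\theta,\theta')$ over a batch $\mathcal B$, and let*
$$D=F_{\mathcal B}(\theta)-F_{\mathcal B}(\theta')-\langle\nabla F_{\mathcal B}(\theta'),\theta-\theta'\rangle.$$
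*Then for every $\theta''$,*
$$F_{\mathcal B}(\theta'')\ge F_{\mathcal B}(\theta)+\langle g,\theta''-\theta\rangle-D,\tag{2}$$
$$\langle g-\nabla F_{\mathcal B}(\theta''),\theta-\theta''\rangle\ge\tfrac12\|g-\nabla F_{\mathcal B}(\theta'')\|^2-D.\tag{3}$$

Thus a stale step can increase the squared distance to a fresh run by at most $2\eta D$. The theorems describe how much of this increase can become overfitting. Define
$$\Lambda_0=\log n+\frac{\eta n}b,\qquad\Lambda_1=\Big(1+\frac{\eta n}b\Big)\log n.$$
Both quantities measure the time $\eta t$ needed to read the sample and amplify a polynomially small signal.

**Theorem 1 (lower bound).** *Fix $n\ge32$ and $\Lambda\ge\log n$. Consider parameters $(\eta,\tau,b)$ with $\eta\tau\le1$ and $\Lambda_1\le\Lambda$.*

*(i) For each $\sigma_0\in(0,1]$ there is an instance, depending only on $(n,\Lambda,\sigma_0)$, with the following property. If $\eta\tau\ge\sigma_0$, then with probability at least $0.9$, every $\theta$ in the convex hull of all ConAdv iterates satisfies*
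$$F(\theta)-F^*\ge c\,(\sigma_0/\Lambda)^2.$$

*(ii) There is an instance, depending only on $(n,\Lambda)$, with the following property. If $\eta\sqrt{\tau/b}\ge1/\Lambda$, then with probability at least $0.9$, every such $\theta$ satisfies*
$$F(\theta)-F^*\ge c/\Lambda.$$

*Both instances have dimension $O(n)$. On the same events, the one-step attack $x_i+\alpha\nabla_x\mathcal L(\theta_t;x_i,y_i)$, with a suitable fixed $\alpha$, equals $x_i^*(\theta_t)$ for all $t$.*

Each instance works for a whole range of step sizes and delays. The next theorem shows that these two examples are essentially the worst ones.

**Theorem 2 (upper bound).** *Let $\eta\tau\le1/16$ and $\mathcal E_T=\frac1{\eta T}+\frac\eta b+\frac{\eta T}n$. On every instance and for every $T\ge1$, ConAdv satisfies*
$$\mathbb EF(\bar\theta_T)-F^*\le C\mathcal E_T+C\Big[\Big(\frac{\eta\tau}{\Lambda_0}\Big)^2+\frac{\eta^3\tau T}b\Big].$$
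*The bracket can be omitted if $\eta T\le\Lambda_0/5$, and it can always be omitted for DisAdv. For both methods, $\mathbb E[F_S(\bar\theta_T)-F_S(\theta^*)]\le C\mathcal E_T$.*

## 4 Results for Large-Batch Training

### 4.1 Scaling Up the Batch Size

Define the worst-case risk of ConAdv at its best stopping time, and the staleness term, by
$$\mathcal R=\inf_T\sup_{\text{instances}}\big(\mathbb EF(\bar\theta_T)-F^*\big),\qquad\Phi(\Lambda)=\Big(\frac{\eta\tau}\Lambda\Big)^2+\min\Big\{\frac1\Lambda,\ \eta\sqrt{\frac\tau b}\Big\}.$$

**Corollary 1.** *If $\eta\tau\le1/16$ and $b\ge\eta\sqrt n$, then*
$$c\big(n^{-1/2}+\Phi(\Lambda_1)\big)\le\mathcal R\le C\big(n^{-1/2}+\Phi(\Lambda_0)\big).$$

We always have $\Lambda_1\le\Lambda_0\log n$, and $\Lambda_1\le2\Lambda_0$ when $b\ge\eta n$. The two sides therefore differ by $O(\log^2n)$ in general, and by a constant when $b\ge\eta n$.

**Table 1:** Worst-case excess risk for $\tau=1$ and $\eta=1/16$. The first three ConAdv entries are tight within a factor $O(\log^2n)$.

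| Batch size | $n^{1/2}$ to $n^{2/3}$ | $n^{2/3}$ to $n^{4/5}$ | $n^{4/5}$ to $n$ | $n$ to $\infty$ |
|---|---|---|---|---|
| DisAdv | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| ConAdv | $b/n$ | $b^{-1/2}$ | $(b/n)^2$ | $\Theta(1/\log^2n)$ |

The risk of ConAdv is not monotone in $b$. In the first range, the rate is attained by stopping within one epoch. In the second, longer training helps because there is less noise to drive overfitting. In the third, the whole sample is read while the weights are still moving quickly. In the last, a small excess risk $\varepsilon$ requires $n=\exp(\Theta(\varepsilon^{-1/2}))$ examples.

### 4.2 Training Time

A smaller step size lowers the floor but increases the number of steps.

**Corollary 2.** *Let $\tau=1$ and $b=\lceil n^p\rceil$ for a fixed $p>1/2$. Over all constant step sizes $\eta\le1/16$, the least $T$ for which the ConAdv average $\bar\theta_T$ has worst-case expected excess risk $n^{-1/2+o(1)}$ is*
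$$n^{1-p/2+o(1)}\quad\text{if }p\le3/4,\qquad n^{3/4+o(1)}\quad\text{if }p>3/4.$$

DisAdv needs $O(\sqrt n)$ steps in both cases. In the worst case, saving a factor of two per step therefore costs a polynomial factor in the number of steps.

### 4.3 Generalization Gap

Take $b\ge\eta\sqrt n$ and $T=\lceil\sqrt n/\eta\rceil$. By Theorem 2, the expected training loss of ConAdv is at most $F^*+Cn^{-1/2}$. On the worse of the two instances in Theorem 1, its expected generalization gap is therefore at least $c\Phi(\Lambda_1)-Cn^{-1/2}$. A sharper analysis of the training loss cannot remove this loss of accuracy.

## 5 Conclusions

We determined, up to logarithmic factors, the worst-case population risk of ConAdv with large batches and small constant step sizes on smooth convex losses. Stale adversarial examples preserve the training guarantee of DisAdv, but they can change its test rate from $n^{-1/2}$ to $1/\log^2n$. Our instances are artificial and their constants are very small, so they do not contradict the ImageNet experiments. They show that a general guarantee of equal test performance needs assumptions beyond smoothness, strong concavity and convexity. We have not analyzed momentum, step-size schedules or randomly initialized attacks.

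## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- X. Cheng, K. Fu, F. Farnia. Stability and generalization in free adversarial training. TMLR, 2024.
- X. Deng, L. Shen, S. Li, T. Sun, D. Li, D. Tao. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430, 2023.
- F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: stability of gradient-based minimax learners. ICML, 2021.
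- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- Y. Liu, X. Chen, M. Cheng, C.-J. Hsieh, Y. You. Concurrent adversarial learning for large-batch training. ICLR, 2022. arXiv:2106.00221.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- J. Regatti, G. Tendolkar, Y. Zhou, A. Gupta, Y. Liang. Distributed SGD generalizes well under asynchrony. Allerton, 2019.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
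- Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, Q. Gu. On the convergence and robustness of adversarial training. ICML, 2019.
- J. Xiao, Y. Fan, R. Sun, J. Wang, Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.
- Y. Xing, Q. Song, G. Cheng. On the algorithmic stability of adversarial training. NeurIPS, 2021.
- P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv preprint, 2023.

## A Appendix

### A.1 The proof of Lemma 1

We use two standard consequences of Assumptions 1 and 2 (Sinha et al., 2018; Wang et al., 2019). The map $x_i^*$ is $(L_{x\theta}/\mu)$-Lipschitz, and $\nabla F_i(\theta)=\nabla_1f_i(\theta,\theta)$. In particular,
$$\|\nabla_1f_i(\theta,\theta')-\nabla_1f_i(\tilde\theta,\tilde\theta')\|\le L_{\theta\theta}\|\theta-\tilde\theta\|+(L-L_{\theta\theta})\|\theta'-\tilde\theta'\|.\tag{4}$$

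Let $\phi$ be the batch average of $f_i(\cdot,\theta')$. It is convex, lies below $F_{\mathcal B}$, and has the same value and gradient as $F_{\mathcal B}$ at $\theta'$. Hence $\phi(\theta)\ge F_{\mathcal B}(\theta)-D$. Since $F_{\mathcal B}(\theta'')\ge\phi(\theta)+\langle g,\theta''-\theta\rangle$, we obtain (2).

Let $p=g-\nabla F_{\mathcal B}(\theta'')$. Apply (2) at $\theta''+p$ and bound its left side by smoothness around $\theta''$. This gives
$$F_{\mathcal B}(\theta'')\ge F_{\mathcal B}(\theta)+\langle g,\theta''-\theta\rangle+\tfrac12\|p\|^2-D.$$
Adding $F_{\mathcal B}(\theta)\ge F_{\mathcal B}(\theta'')+\langle\nabla F_{\mathcal B}(\theta''),\theta-\theta''\rangle$ gives (3). ∎

### A.2 The proof of Theorem 1

We construct a loss $\mathcal L_0$ that satisfies Assumptions 1–4 with an absolute constant $C_1\ge100$ in place of the three bounds equal to 1. Then $C_1^{-3}\mathcal L_0(C_1\theta;x,y)$ satisfies the assumptions as stated. Running ConAdv on it is equivalent to running ConAdv on $\mathcal L_0$ with step size
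$$h=\eta/C_1,\qquad h\tau\le1/100.$$
Excess risks change by the factor $C_1^{-3}$, so it suffices to study $\mathcal L_0$.

#### Constants and auxiliary functions

Set $\beta=10^{-6}$ and $\lambda=\beta/100$. We fix the following functions.

- $\psi$ is smooth and nondecreasing, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$.
- $\kappa$ is smooth and nonincreasing, equals 1 on $[0,2]$, and vanishes on $[B^2,\infty)$ for a constant $B\ge\beta^{-2}$. It satisfies $|t\kappa'(t)|,|t^2\kappa''(t)|\le\beta^2/40$. The function $1-\psi(\log(t/2)/C)$ works for large $C$.
- $H$ is the Huber function: $H(t)=t^2/2$ for $|t|\le B$ and $H(t)=B|t|-B^2/2$ otherwise.
- $k$ is smooth with values in $[0,1]$, equals 1 on $[\beta/4,B]$, and is supported in $[\beta/8,2B]$.
- $\chi(q)=\psi(3q-3)\psi(6-3q)$. It is supported in $[1,2]$ and equals 1 on $[4/3,5/3]$.
- $\varphi(t)=2t^2-t^4$ for $|t|\le1$ and $\varphi(t)=1$ otherwise.

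Let $P(w,X)=\langle w,X\rangle\,\kappa(\|w\|^2+\|X\|^2)$. With $t=\|w\|^2+\|X\|^2$, differentiation gives
$$\|\nabla^2_{ww}P\|,\ \|\nabla^2_{XX}P\|\le3t|\kappa'(t)|+2t^2|\kappa''(t)|\le\beta^2/8.\tag{5}$$

Next we choose sufficiently small absolute constants $\vartheta,a>0$. The constants $C$ in the derivative bounds below do not depend on them. We then obtain $C_1$, and finally choose a sufficiently large absolute constant $C_0$. Put
$$N=2n,\qquad\nu=aN^{-3},\qquad U=C_0\Lambda\ge\beta^{-2}\log(1/\nu).$$
The two parts of the theorem use the following scales.

| Case | $\epsilon$ | $s$ | $\ell$ | $\delta$ |
|---|---|---|---|---|
| (i) | $1/(\lambda U)$ | $\lambda^2\sigma_0/(2C_1U)$ | $1/U$ | $s$ |
| (ii) | $1$ | $1/U$ | $1$ | $U^{-1/2}$ |

In both cases $\epsilon,\delta\le1$, $s\le\min\{1/U,\epsilon/8,\delta\}$, and $\delta^2=s^2\ell U\le\ell/U$.

#### Directions penalized only by unseen labels

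The label $y$ is uniform on $[N]$. By Hoeffding's inequality and a union bound over random sign vectors, there are unit vectors $\tilde u_A\in\mathbb R^{12N}$, indexed by $A\subseteq[N]$, with pairwise inner products at most $1/2$. Let $u_A=(1,\tilde u_A)/\sqrt2\in\mathbb R^d$, where $d=12N+1$. Let $K_y$ be the convex cone generated by $\{u_A:y\in A\}$.

The vector $(-1/2,\tilde u_A)$ has norm $\sqrt5/2$. Its inner product with $u_A$ is $1/(2\sqrt2)$, and its inner product with every other $u_{A'}$ is nonpositive. Therefore, for $t\ge0$,
$$\operatorname{dist}(tu_A,K_y)=0\ \text{ if }y\in A,\qquad\operatorname{dist}(tu_A,K_y)\ge t/4\ \text{ if }y\notin A.\tag{6}$$

For $e\in\mathbb R^N$, define the decoder
$$\mathsf u(e)=\sum_Au_A\prod_{j\in A}\psi(30Ne_j)\prod_{j\notin A}\big(1-\psi(30Ne_j)\big).$$
It is a convex combination of unit vectors. Its first and second partial derivatives have norms at most $CN$ and $CN^2$, so its first two derivatives have operator norm at most $CN^3$. If $e_j\ge1/(30N)$ on $A$ and $e_j=0$ outside $A$, then $\mathsf u(e)=u_A$ and $\nabla\mathsf u(e)=0$.

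#### The loss

The weights include a clock $q\in\mathbb R$, a record $e\in\mathbb R^N$, and two vectors $w,z\in\mathbb R^d$. All of these start at zero. The input is $x=(x_0,X)\in\mathbb R\times\mathbb R^d$. Its clean value is always $(\epsilon,0)$, so $x_0$ ranges over $[0,2\epsilon]$.

There is one further scalar $v$.

- In case (i), $v=r(q)$. Here $r(q)=(\lambda/U)\exp(\lambda U(q-4))$ until this value reaches $\epsilon$, and $r$ continues with slope 1 afterwards. On the exponential part, $r'=r/\epsilon$.
- In case (ii), $v$ is a weight that starts at $1/2$.

Write $\Delta=v-x_0$ and define
$$\rho=as\,\varphi(\Delta/s)\,\psi(2-8|\Delta|/\epsilon),\qquad J(p,u)=\tfrac12\|p-u\|^2\,\psi(3-\|p\|),$$
$$\Gamma=-\rho^2P\Big(\frac w\rho,\frac X\rho\Big)+\vartheta\rho^2\,k\Big(\frac{\|X\|}\rho\Big)^2J\Big(\frac z\delta,\frac X{\|X\|}\Big).$$
We set $\Gamma=0$ when $\rho=0$, and its second term is zero when $X=0$. The first term amplifies $w$. The second pulls $z$ toward $\delta X/\|X\|$.

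The loss is $\mathcal L_0=\mathcal L_1+\mathcal L_2+H(\operatorname{dist}(z,K_y))$, where
$$\mathcal L_1=\frac1U\Big[\frac{H(q-20)}{10}+H(\|e\|)-e_y\Big]+\frac{\beta^2}2H(\|w\|)-\nu s\,\chi(q)\langle w,\mathsf u(e)\rangle\,\kappa(\|w\|^2+\|e\|^2),$$
$$\mathcal L_2=H(v)+x_0v-\frac{\|x\|^2}2+\frac{\beta^2}2H(\|w\|)+\beta P(w,X)+H\big((\|z\|-\delta)_+\big)+\Gamma.$$
In case (ii) we add the linear term $-\big(\frac54+\frac{(-1)^y}{20}\big)v$. We call the last term of $\mathcal L_1$ the *seed*.

Call $\theta$ *regular* if $\|w\|\le s$ and, in addition, $v\le5/U$ in case (i) or $v\in[1/4,3/4]$ in case (ii).

**Lemma 2.** *The loss $\mathcal L_0$ satisfies Assumptions 1–4 with an absolute constant $C_1$. At a regular point, the maximizer is $x^*=(v,\beta w)$, and one ascent step of size 1 from the clean input reaches it. At regular points with $\|z\|\le\delta$,*
$$F=f(q)+\tilde f+\tfrac34\beta^2\|w\|^2+\text{seed}+\mathbb E_yH(\operatorname{dist}(z,K_y)),\tag{7}$$
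*where $\tilde f$ does not depend on $q,w,z$, and $f'(q)\le-1/U$ for $q\le4+2\ell$.*

*Proof.* **Derivatives of $\Gamma$.** As a function of $\Delta$,
$$0\le\rho\le a\min\{s,2|\Delta|\},\qquad|\rho'|\le Ca,\qquad|\rho\rho''|\le Ca^2,$$
and $\rho=0$ for $|\Delta|\ge\epsilon/4$. Each term of $\Gamma$ is $\rho^2$ times a fixed smooth, compactly supported function of the scaled variables on which it depends. The derivative bounds of these functions do not depend on the dimension.

Since $\rho\le\delta$, the gradient of $\Gamma$ is $O(\rho)$ and its Hessian is bounded. Thus $\Gamma$ has a Lipschitz gradient, which vanishes where $\rho=0$. The chain rule also gives
$$|\Gamma_\Delta|\le Ca\rho,\qquad|\Gamma_{\Delta\Delta}|\le Ca^2,\qquad\|\Gamma_{\Delta w}\|,\ \|\Gamma_{\Delta X}\|\le Ca.$$
For functions with Lipschitz gradients, it suffices to check Hessian inequalities almost everywhere.

**Concavity.** By (5), the Hessian in $x$ differs from $-I$ by at most $\beta^2/4+C\vartheta+Ca\le1/2$.

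**Convexity of $\mathcal L_1$.** On the support of the seed, the other terms have Hessian at least $I/(10U)$ in $(q,e,w)$. The Hessian of the seed has norm at most $C\nu sN^3\le Ca/U$. Hence $\mathcal L_1$ is convex.

**Convexity of $\mathcal L_2$ in $(v,w,z)$.** Fix $x$. The second term of $\Gamma$ is $\vartheta m(\Delta)^2J(p)$, where $p=z/\delta$ and $m=\rho\,k(\|X\|/\rho)$. Here $|m'|\le Ca$ and $|(m^2)''|\le Ca^2$. By Young's inequality, its Hessian form in a direction $(\dot v,\dot p)$ is at least
$$\vartheta\Big[-Ca^2\dot v^2+m^2\Big(\nabla^2J[\dot p,\dot p]-\tfrac12\|\dot p\|^2\Big)\Big].$$
For $\|p\|<2$ we have $\nabla^2J=I$. For $2\le\|p\|\le3$, the deficit in $z$ is at most $Ca^2\|\dot z\|^2$, and $H((\|z\|-\delta)_+)$ has Hessian at least $I/2$ there. For $\|p\|>3$ the term vanishes.

The first term of $\Gamma$ has Hessian form at least $-Ca\dot v^2-(\beta^2/8+Ca)\|\dot w\|^2$. The form of $\beta P$ is at least $-\beta^2\|\dot w\|^2/8$. Both terms vanish for $\|w\|\ge B$, and $\Gamma$ vanishes for $|v|\ge3$. Hence $H(v)+\frac{\beta^2}2H(\|w\|)$ covers all remaining deficits.

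**Substitution in case (i).** For $v,x_0\ge0$, we have $|\Gamma_\Delta|\le\min\{1,|v-x_0|\}\le H'(v)+x_0$. Therefore
$$0\le\partial_v\mathcal L_2\le2(v+x_0).\tag{8}$$
Substituting the nonnegative convex function $r(q)$ thus preserves convexity. It also preserves the derivative bounds. Indeed, $r'\le1$, and wherever $r''\ne0$ we have $r''\le1/\epsilon$ and $\partial_v\mathcal L_2\le6\epsilon$.

The cone term is a Moreau envelope of $B\operatorname{dist}(\cdot,K_y)$, so it is convex, 1-smooth and $B$-Lipschitz. All remaining terms have bounded Hessians and bounded gradients in the weights.

**The attack.** At a regular point, $(v,\beta w)$ is feasible, has $\rho=0$, and is stationary in $x$. It is therefore the maximizer. At the clean input, $|\Delta|\ge\epsilon/4$, so $\rho=0$ and $\nabla_x\mathcal L_0=(v-\epsilon,\beta w)$. One ascent step reaches the maximizer.

**The population risk.** Substituting the two inputs gives (7). In case (ii), $f=H(q-20)/(10U)$. In case (i), $f$ has the additional terms $3r^2/4+\epsilon r/2$, whose derivative lies in $[r/2,r]$ at regular points. This proves the bound on $f'$.

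The derivative $f'$ vanishes at $q^*=20$ in case (ii), and at some $q^*\in[4,5]$ with $r(q^*)\le4/U$ in case (i). Take this $q^*$, together with $e=\mathbf 1/N$, $w=z=0$ and, in case (ii), $v=1/2$. This point is stationary for $F$, so it is a minimizer. Its distance from $\theta_0$ is at most 21. ∎

#### The trajectory

Let $A$ be the set of training labels, and let $t_1=\lceil U/(3h)\rceil$. Let $\mathcal G$ be the event that both of the following hold:

- Every training index has frequency at least $1/(2n)$ among the first $t_1$ batches.
- The sample mean of $(-1)^y$ lies in $[-1/2,1/2]$.

Since $t_1b/n\ge(C_0/3)\log n$, the Chernoff and Hoeffding bounds give
$$\Pr(\mathcal G^c)\le n\exp(-t_1b/(8n))+2\exp(-n/8)\le0.05.$$
Write $\Delta_t=v_t-v_{t-\tau}$ and $\rho_t=\rho(\Delta_t)$.

**Lemma 3.** *On $\mathcal G$, all iterates are regular, $|\Delta_t|\le\epsilon/8$, and the following hold.*

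*(a) Until $q_t$ reaches 4, its increments lie in $[1.5,2.1]\,h/U$. Afterwards $4\le q_t\le4+C\ell$.*

*(b) $w_t=\omega_tu_A$, where $0\le\omega_t\le2Bas\le s$ and*
$$\omega_{t+1}\ge(1-3\beta^2h)\,\omega_t+h\nu s\chi(q_t).\tag{9}$$

*(c) $z_t=\delta\pi_tu_A$, where $\pi_t\in[0,1]$ and*
$$\pi_{t+1}=\pi_t+\frac{h\vartheta m_t^2}{2\delta^2}(1-\pi_t),\qquad m_t=\rho_t\,k(\beta\omega_{t-\tau}/\rho_t),\tag{10}$$
*with $m_t=0$ if $\rho_t=0$.*

*Proof.* We prove all claims by simultaneous induction. By Lemma 2, step $t$ uses the adversarial input $(v_{t-\tau},\beta w_{t-\tau})$, and $\Gamma$ contributes nothing on the clean input.

**The record.** We claim that $e_{t+1}=(1-h/U)e_t+(h/U)p_t$, where $p_t$ is the vector of label frequencies in $\mathcal B_t$. This holds whenever the seed has zero gradient in $e$. The recursion gives $\|e_t\|\le1$ and $e_{t,j}=0$ for $j\notin A$.

The seed can act only when $q_t\in[1,2]$, which by (a) implies $t_1\le t\le2U/h$. At such times, for $j\in A$,
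$$e_{t,j}\ge\frac hU\cdot\frac{t_1}{2n}\,(1-h/U)^{2U/h}\ge\frac1{30N}.$$
Thus $\mathsf u(e_t)=u_A$ and $\nabla\mathsf u(e_t)=0$. The cutoff $\kappa$ in the seed equals 1 and has zero derivative there. This proves the claim.

**The clock.** The main contribution to its increment is $h(20-q_t)/(10U)$. The seed contributes at most $Cah/U$ in absolute value, and nothing once $q_t\ge2$. This proves (a) in case (ii).

In case (i), the clean input has $\partial_v\mathcal L_2=v+\epsilon$. Together with (8), this shows that $\mathcal L_2$ decreases the clock by between $hr(q_t)/2$ and $2hr(q_t)$. For $q_t\le4+2/U$ we have $r(q_t)\le2\lambda/U$, so the stated increments hold on this whole range.

If $r(q_t)\ge4/U$, the clock decreases. Hence $r(q_t)\le5/U$ always, which gives $q_t\le4+C/U$ and $|\Delta_t|\le5/U\le\epsilon/8$. A backward step has length at most $10h/U$, so the clock cannot return below 4.

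**The coordinate $v$ in case (ii).** Let $\varsigma_t$ be the batch mean of $(-1)^y$. Then
$$v_{t+1}=(1-h)v_t+h\Big(\frac34-\frac{v_{t-\tau}}2+\frac{\varsigma_t}{20}-\frac{\Gamma_\Delta}2\Big),\qquad|\Gamma_\Delta|\le s.\tag{11}$$
This recursion preserves $[1/4,3/4]$ and has increments of size at most $h$. Hence $|\Delta_t|\le h\tau\le1/8$.

**The vector $w$.** Its gradient is a multiple of $u_A$, and differentiation gives
$$\omega_{t+1}=\omega_t+h\Big[\nu s\chi(q_t)-(\beta^2+\gamma_t)\,\omega_t+\frac\beta2(\kappa_t-\beta)\,\omega_{t-\tau}\Big].\tag{12}$$
Here $\kappa_t=\kappa\big((\omega_t^2+\beta^2\omega_{t-\tau}^2)/\rho_t^2\big)$, and $\gamma_t\in[0,\beta^2/80]$ comes from $\kappa'$. Both are zero if $\rho_t=0$.

Inequality (9) at earlier steps gives $\omega_{t-\tau}\le2\omega_t$. Substituting this in (12) proves (9) at step $t$, and also
$$\omega_{t+1}\le(1+\beta h)\,\omega_t+h\nu s\chi(q_t).\tag{13}$$
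If $\omega_t\ge Bas$, then $\kappa_t=0$ and $\beta^2\omega_t\ge\nu s$, so $\omega$ does not increase. Together with (13), this gives $\omega_{t+1}\le2Bas$.

**The vector $z$.** By (6), the cone term has zero gradient for every training label. The term $H((\|z\|-\delta)_+)$ also has zero gradient. The second term of $\Gamma$ gives (10). Its coefficient is at most 1, so $\pi_{t+1}\in[0,1]$. ∎

Let $t_3$ be the first time at which $q_t\ge4$.

**Lemma 4.** *With probability at least $0.9$, the event $\mathcal G$ holds and $\pi_t\ge c$ for all $t\ge t_3$.*

*Proof.* We work on $\mathcal G$. Put $t_2=\lceil1.5U/h\rceil$, so that $2.25\le q_{t_2}\le3.2$. Before $t_2$, we have $\chi(q_t)=1$ for at least $2/h$ consecutive steps. By (9), $\omega$ reaches $\nu s$ during these steps. Therefore
$$\omega_{t_2}\ge\nu s\exp(-8\beta^2U)\ge s\exp(-9\beta^2U).\tag{14}$$

For $t\ge t_2$, the seed has been off for at least $\tau$ steps, so (13) gives $\omega_{t-\tau}\ge\omega_t/2$. If $\omega_t\le\rho_t$, then $\kappa_t=1$. Hence (12) gives
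$$\log\frac{\omega_{t+1}}{\omega_t}\ge\begin{cases}\beta h/5&\text{if }\omega_t\le\rho_t,\\-4\beta^2h&\text{always.}\end{cases}\tag{15}$$

Call a step $t\in[t_2,t_3)$ *active* if $|\Delta_t|\ge s$ and $\omega_t\ge as/2$. At such a step, $\rho_t=as$ and $\beta\omega_{t-\tau}/\rho_t\in[\beta/4,B]$, so $m_t=as$. By (10), each active step multiplies $1-\pi_t$ by $1-h\vartheta a^2/(2\ell U)$, and no step increases it. It therefore suffices to find $c\ell U/h$ active steps.

**Case (i).** For $t_2\le t<t_3$, let $E_t=\exp(\lambda U(q_t-4))\le1$. By Lemma 3(a),
$$\Delta_t\ge r(q_t)\big(1-\exp(-1.5\lambda h\tau)\big)\ge\lambda h\tau\,r(q_t)\ge2sE_t.$$
Hence $\rho_t\ge\underline\rho_t:=asE_t^2$. By (14), $\underline\rho_{t_2}\le s\exp(-1.6\lambda U)\le\omega_{t_2}$.

The quantity $\log\underline\rho_t$ grows by at most $4.2\lambda h<\beta h/5$ per step. By (15), the ratio $\omega_t/\underline\rho_t$ increases whenever it is at most 1. It cannot fall from above 1 to below $0.9$ in one step. Thus $\omega_t\ge0.9\underline\rho_t$ throughout $[t_2,t_3)$.

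Every step with $q_t\in[4-1/U,4)$ is therefore active. There are at least $1/(3h)$ such steps, and $\ell U=1$.

**Case (ii).** Let $\mathcal I=\{t:1.5U\le ht\le1.9U\}\subseteq[t_2,t_3)$. Let $\mathcal F_t$ be generated by $S$ and the batches before step $t$. For $t\in\mathcal I$, we have $\mathcal G\in\mathcal F_{t-\tau}$.

Unroll (11) for $\tau$ steps. All delayed values that occur are $\mathcal F_{t-\tau}$-measurable. Hence $|\Delta_t-Z|\le s$, where $Z$ is an $\mathcal F_{t-\tau}$-measurable number plus a weighted sum of $\tau b$ conditionally independent signs. The weights lie in $[0.99,1]\,h/(20b)$, and each sign has variance at least $3/4$.

Let $V$ be the conditional variance of $Z$. Its fourth central moment is at most $9V^2$, so conditionally $\mathbb EZ^4\le72(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality,
$$|Z|\ge\sqrt{V/2}\ge0.03\,h\sqrt{\tau/b}$$
with conditional probability at least $1/288$. For $C_0\ge100C_1$, the hypothesis of (ii) gives $s\le h\sqrt{\tau/b}/100$. Therefore $I_t=\mathbf 1\{|\Delta_t|\ge s\}$ satisfies $\mathbb E[I_t\mid\mathcal F_{t-\tau}]\ge1/300$ on $\mathcal G$.

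The variables $I_t-\mathbb E[I_t\mid\mathcal F_{t-\tau}]$ are orthogonal at lags of at least $\tau$. Their sum over $\mathcal I$ thus has variance at most $2\tau|\mathcal I|$. By Chebyshev's inequality, outside an event of probability $Ch\tau/U\le0.05$,
$$\sum_{t\in\mathcal I}I_t\ge|\mathcal I|/600\ge6\cdot10^{-4}\,U/h.$$

Now sum (15) over $\mathcal I$, and use (14) and $\omega_t\le s$. At most $55\beta U/h$ steps of $\mathcal I$ have $\omega_t\le\rho_t$. Every other step with $I_t=1$ is active. This leaves at least $5\cdot10^{-4}\,U/h$ active steps, and $\ell=1$. ∎

#### Completing the proof

Work on the event of Lemma 4, and let $\theta$ be a convex combination of iterates. It is regular and has $z=\delta\pi u_A$ for some $\pi\in[0,1]$. Compare it with the point obtained by setting $w=z=0$ and replacing $q$ by $\max\{q,4+2\ell\}$. At least half of the labels lie outside $A$, so (6) and (7) give
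$$F(\theta)-F^*\ge\frac{(4+2\ell-q)_+-\mathbf 1\{q\le2\}}U+\frac{\delta^2\pi^2}{64},$$
where the indicator accounts for the seed.

If $q\le4+\ell$, the first term is at least $\ell/U\ge\delta^2$. If $q>4+\ell$, Lemma 3(a) shows that the iterates with $t\ge t_3$ have total weight at least $1/C$. Lemma 4 then gives $\pi\ge c$.

In both cases $F(\theta)-F^*\ge c\delta^2$. The two values of $\delta$ give parts (i) and (ii). After rescaling, the attack step is $\alpha=C_1^3$. ∎

### A.3 The proof of Theorem 2

We compare ConAdv with a *hybrid* run that uses the same batches and switches to DisAdv at step
$$t_0=\max\Big\{\Big\lfloor\frac{\log n}{2\eta}\Big\rfloor,\Big\lfloor\frac n{2b}\Big\rfloor\Big\}.$$
This choice satisfies $\eta t_0\ge\max\{1,\Lambda_0/5\}$. We will show that the hybrid generalizes and that the two runs stay close.

Let $\sigma=\eta\tau\le1/16$. For ConAdv, DisAdv or the hybrid, write $\theta_{t+1}=\theta_t-\eta(g_t+\xi_t)$. Here $g_t$ is the full-batch direction, and $\xi_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le1/b$. Set $g_t=\xi_t=0$ for $t<0$, and define
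$$G_t=\nabla F_S(\theta_t),\qquad D_t=F_S(\theta_t)-F_S(\theta_{t-\tau})-\langle G_{t-\tau},\theta_t-\theta_{t-\tau}\rangle.$$
Since $D_t\ge0$, inequalities (2) and (3) for $F_S$ hold with this $D_t$ at fresh steps as well. Taking $\theta''=\theta_t$ in (3), and using $D_t\le\frac12\|\theta_t-\theta_{t-\tau}\|^2$, we get
$$\|g_t-G_t\|^2\le2D_t,\qquad\mathbb ED_t\le\eta^2\tau\sum_{j=t-\tau}^{t-1}\mathbb E\|g_j\|^2+\frac{\eta^2\tau}b.\tag{16}$$
Finally, let $r_t=\|\theta_t-\theta^*\|$ and $\zeta=\|\nabla F_S(\theta^*)\|$. Since $\nabla F(\theta^*)=0$, we have $\mathbb E\zeta^2\le1/n$.

**Lemma 5.** *Each of the three runs satisfies*
$$\max_{t\le T}\mathbb Er_t^2\le C\eta T\mathcal E_T,\qquad\mathbb E[F_S(\bar\theta_T)-F_S(\theta^*)]\le C\mathcal E_T.$$
*If $\eta T\ge1$, it also satisfies*
$$\sum_{t<T}(t+\tau)\,\mathbb E\|G_t\|^2\le CT^2\Big(\frac1{(\eta T)^2}+\frac1n+\frac\eta b\Big).\tag{17}$$

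*Proof.* Let $V_t=F_S(\theta_t)-F_S(\theta^*)-\langle\nabla F_S(\theta^*),\theta_t-\theta^*\rangle\ge0$. Smoothness and convexity give $\|G_t\|^2\le4V_t+2\zeta^2$. Combining this with $\|g_t\|^2\le2\|G_t\|^2+4D_t$ and (16), we obtain for $T'\le T$
$$\sum_{t<T'}\mathbb E\|g_t\|^2\le12\sum_{t<T'}\mathbb EV_t+\frac{6T}n+\frac{6\eta^2\tau T}b.$$
By (2),
$$\mathbb Er_{t+1}^2\le\mathbb E\big[r_t^2-2\eta V_t+2\eta\zeta r_t+2\eta D_t+\eta^2\|g_t\|^2\big]+\eta^2/b.$$
Sum this inequality, and use (16) and $2\eta\sigma^2+\eta^2\le\eta/12$. The result is
$$\mathbb Er_{T'}^2+\eta\sum_{t<T'}\mathbb EV_t\le1+2\eta\sum_{t<T}\mathbb E\zeta r_t+\frac{\eta T}n+\frac{2\eta^2T}b.$$
Now use $2\eta\zeta r_t\le r_t^2/(2T)+2\eta^2T\zeta^2$ and maximize over $T'$. Both $\max_t\mathbb Er_t^2$ and $\eta\sum_t\mathbb EV_t$ are then at most $C\eta T\mathcal E_T$. By the Cauchy–Schwarz inequality, $\mathbb E\zeta r_t\le C\mathcal E_T$.

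Put $a_t=\mathbb E[F_S(\theta_t)-F_S(\theta^*)]$. We have shown that $\sum_{t<T}|a_t|\le CT\mathcal E_T$ and $a_T\ge-C\mathcal E_T$. Convexity gives the bound for $\bar\theta_T$.

For (17), smoothness and $\eta\le1$ give
$$\frac\eta2\mathbb E\|G_t\|^2\le a_t-a_{t+1}+\frac\eta2\mathbb E\|g_t-G_t\|^2+\frac{\eta^2}{2b}.$$
Multiply by $t+\tau$ and sum over $t<T$. We have $a_0\le1$ and $\tau\le1/\eta\le\min\{T,T\mathcal E_T\}$. Summation by parts therefore bounds the terms involving $a_t$ by $CT\mathcal E_T$. Also, (16) gives
$$\sum_{t<T}(t+\tau)\,\mathbb E\|g_t-G_t\|^2\le8\sigma^2\sum_{t<T}(t+\tau)\,\mathbb E\big[\|G_t\|^2+\|g_t-G_t\|^2\big]+\frac{4\eta^2\tau T^2}b.$$
Since $8\sigma^2\le1/32$, the sums on the right can be absorbed. The left side of (17) is thus at most $C(T\mathcal E_T/\eta+\eta T^2/b)$, which proves the claim. ∎

The next lemma is the main step. Apart from the noise term, its bound does not grow with $T$.

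**Lemma 6.** *For ConAdv and $T>t_0$,*
$$\eta\sum_{t=t_0}^{T}\mathbb ED_t\le C\sigma^2\Big(\frac1{\Lambda_0^2}+\frac1n+\frac\eta b\Big)+\frac{C\eta^3\tau T}b.$$

*Proof.* For $0\le k\le\tau$, let $Q_t^k=\langle G_t-G_{t-k},\theta_t-\theta_{t-k}\rangle$. Convexity gives $D_t\le Q_t^\tau$, and co-coercivity gives $\|G_t-G_{t-k}\|^2\le Q_t^k$.

For $t\ge k$, put $\bar G=(G_t+G_{t-k})/2$ and $Y=\sum_{j=t-k}^{t-1}(g_j+\xi_j-\bar G)$. Then $\theta_t-\theta_{t-k}=-\eta(k\bar G+Y)$, so
$$Q_t^k\le\frac{\eta k}2\big(\|G_{t-k}\|^2-\|G_t\|^2\big)+\eta\sqrt{Q_t^k}\,\|Y\|.$$
Young's inequality yields
$$Q_t^k\le\eta k\big(\|G_{t-k}\|^2-\|G_t\|^2\big)+\eta^2\|Y\|^2.\tag{18}$$
Split each summand of $Y$ into $g_j-G_j$, $G_j-\bar G$ and $\xi_j$. This gives
$$\mathbb E\|Y\|^2\le3k\sum_{j=t-k}^{t-1}\mathbb E\Big[2Q_j^\tau+\tfrac12Q_t^{t-j}+\tfrac12Q_j^{j-t+k}\Big]+\frac{3k}b.\tag{19}$$

Define weights and a weighted sum by
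$$W_t=\min\{t+\tau,t_0\}^2,\qquad\mathcal Q=\max_{k\le\tau}\sum_{t=0}^TW_t\,\mathbb EQ_t^k.$$
The weights satisfy $W_{t+k}\le4W_t$ and $W_{t+k}-W_t\le3\tau(t+\tau)\mathbf 1\{t<t_0\}$. For $t<k$ we have $W_{t+k}\le9\tau^2$, $W_t\le4\tau^2$ and $Q_t^k\le\sigma^2$.

Multiply (18) by $W_t$, sum the first term by parts, and apply (19) to the second. We obtain
$$\mathcal Q\le4\tau^3\sigma^2+9\eta\tau^2\sum_{t<t_0}(t+\tau)\,\mathbb E\|G_t\|^2+36\sigma^2\mathcal Q+\frac{3\eta^2\tau t_0^2T}b.$$
Absorb the term $36\sigma^2\mathcal Q\le\mathcal Q/2$, apply (17) with horizon $t_0$, and multiply by $\eta/t_0^2$. Since $W_t=t_0^2$ for $t\ge t_0$, the lemma follows. ∎

**Lemma 7.** *The average $\bar\theta'_T$ of the hybrid run satisfies $\mathbb EF(\bar\theta'_T)-F^*\le C\mathcal E_T$. The same holds for DisAdv.*

*Proof.* We use the standard replacement argument (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Suppose that replacing example $i$ by an independent copy changes an output $\theta$ by at most $\gamma$ in expected norm. Exchanging the two copies then gives $\mathbb E[F(\theta)-F_i(\theta)]\le\gamma$.

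A gradient step with $\eta\le2$ on a convex 1-smooth function is nonexpansive. Hence each DisAdv step increases the expected distance between the two runs by at most $2\eta/n$. Together with Lemma 5, this proves the claim for DisAdv.

For the hybrid, first suppose that $t_0=\lfloor\log n/(2\eta)\rfloor$. Let $d_t$ be the largest expected distance up to time $t$. By (4), $d_{t+1}\le(1+\eta)d_t+2\eta/n$ before the switch, so $d_{t_0}\le2/\sqrt n$. Thus $d_T\le2/\sqrt n+2\eta T/n\le3\mathcal E_T$, and Lemma 5 finishes this case.

Otherwise $t_0=\lfloor n/(2b)\rfloor$. Let $\mathcal J$ be the set of indices absent from the first $t_0$ batches. It is independent of $S$, and $|\mathcal J|\ge n/2$. Conditionally on the indices in these batches, replacing an example in $\mathcal J$ changes $\bar\theta'_T$ by at most $2\eta T/n$ in expectation. Since $F-F^*\ge0$,
$$\tfrac12\big(\mathbb EF(\bar\theta'_T)-F^*\big)\le\frac{2\eta T}n+\mathbb E\,\frac1n\sum_{i\in\mathcal J}\big(F_i(\bar\theta'_T)-F_i(\theta^*)\big).$$

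We bound the losses outside $\mathcal J$ from below by their tangents at $\theta^*$, a device also used by Carmon et al. (2024). Let $\zeta'=\|\frac1n\sum_{i\notin\mathcal J}\nabla F_i(\theta^*)\|$, so that $\mathbb E\zeta'^2\le1/n$. The last expectation above is at most
$$\mathbb E\big[F_S(\bar\theta'_T)-F_S(\theta^*)\big]+\mathbb E\big[\zeta'\,\|\bar\theta'_T-\theta^*\|\big].$$
Both terms are at most $C\mathcal E_T$, by Lemma 5 and the Cauchy–Schwarz inequality. ∎

We can now prove the theorem. If $T\le t_0$, ConAdv equals the hybrid and Lemma 7 applies. This includes the case $\eta T\le\Lambda_0/5$.

Otherwise, let $\theta'_t$ denote the hybrid iterates. For $t\ge t_0$, apply (3) to the batch $\mathcal B_t$ with $\theta''=\theta'_t$. The Bregman divergence of the batch has conditional mean $D_t$. Since $\eta\le1$,
$$\mathbb E\|\theta_{t+1}-\theta'_{t+1}\|^2\le\mathbb E\|\theta_t-\theta'_t\|^2+2\eta\,\mathbb ED_t.$$
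Thus $\mathbb E\|\bar\theta_T-\bar\theta'_T\|^2$ is at most twice the bound in Lemma 6. Smoothness and $\|\nabla F\|^2\le2(F-F^*)$ give
$$F(\bar\theta_T)-F^*\le2\big(F(\bar\theta'_T)-F^*\big)+\|\bar\theta_T-\bar\theta'_T\|^2.$$
Since $1/n+\eta/b\le\mathcal E_T$, Lemmas 6 and 7 prove the risk bound. The training bound is part of Lemma 5. ∎

### A.4 The proofs of Corollaries 1 and 2

**Corollary 1.** For the upper bound, apply Theorem 2 with the largest $T$ that satisfies
$$\eta T\le\min\{\sqrt n,\ \Lambda_0/5\}\qquad\text{or}\qquad\eta T\le\min\big\{\sqrt n,\ \sqrt{b/\tau}/\eta\big\}.$$
The first choice gives $C(n^{-1/2}+1/\Lambda_0)$. The second gives $C\big(n^{-1/2}+\eta\sqrt{\tau/b}+(\eta\tau/\Lambda_0)^2\big)$. Take the better of the two.

For the lower bound, apply Theorem 1(i) with $\Lambda=\Lambda_1$ and $\sigma_0=\eta\tau$. If $b<\infty$, also apply Theorem 1(ii) with $\Lambda=\max\{\Lambda_1,\sqrt{b/\tau}/\eta\}$. Together these give $c\Phi(\Lambda_1)$.

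The term $n^{-1/2}$ is the classical two-point bound. Let $H_\gamma$ be the Huber function with threshold $\gamma$, and take $\theta_0=0$ and the loss
$$\tfrac12H_1\big((|\theta|-\tfrac12)_+\big)-\tfrac12y\theta-\tfrac12x^2,$$
where $y\in\{\pm1\}$ has mean $\pm1/(4\sqrt n)$. By Pinsker's inequality, the two sample distributions have total variation distance below $1/2$. Under one of them, any estimator fails to have the correct sign with probability at least $1/4$. Such a failure costs at least $1/(16\sqrt n)$. ∎

**Corollary 2.** For the upper bound, use Theorem 2 with $T=\lceil\sqrt n/\eta\rceil$. Take $\eta=\sqrt{b/n}/16$ if $p\le3/4$, and $\eta=n^{-1/4}/16$ otherwise.

Conversely, suppose that the worst-case risk is $n^{-1/2+o(1)}$. Consider the loss $H_\gamma(\theta-1)-x^2/2$ with $\theta_0=0$ and $\gamma=\min\{1/4,1/(4\eta T)\}$. The first $T$ iterates are at most $1/4$, so their average has excess risk at least $\gamma/2$. Hence $\eta T\ge n^{1/2-o(1)}$.

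Corollary 1 also forces $\Phi(\Lambda_1)\le n^{-1/2+o(1)}$. We have
$$\frac1{\Lambda_1}\ge\frac{\min\{1,b/n\}}{2\log n},\qquad\frac\eta{\Lambda_1}\ge\frac{\min\{\eta,b/n\}}{2\log n}.$$
Since $p>1/2$, the first inequality forces $\eta/\sqrt b\le n^{-1/2+o(1)}$, so $T\ge n^{1-p/2-o(1)}$. If $p>3/4$, the second forces $\eta\le n^{-1/4+o(1)}$, so $T\ge n^{3/4-o(1)}$. ∎
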